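# Inference on the unit root structure of functional time series

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask which features of the unit root behavior of a time series in a Hilbert space can be inferred without regard to its dimension. The series is the sum of a polynomial trend of known degree, a finite-dimensional unit root component with iid shocks, and a stationary ergodic remainder whose autocovariances tend to zero. The unit roots may have any frequencies and any Jordan structure, so I(2), seasonal and polynomial cointegration are included. For each frequency and each hypothesized lower bound on the structure, we construct a variance ratio test that needs no bandwidth and no parametric model. Given upper bounds on the size of the unit root component, which can be estimated, the test has exact pointwise asymptotic size and is consistent against every structure outside the null. Unknown frequencies are located at rate $1/T$. We also find where dimension invariance ends. In a Gaussian class of infinite dimension, a hypothesis on the poles and zeros of the transfer function at frequency zero is consistently testable if and only if it concerns the poles alone. Multicointegration is therefore testable in every finite dimension but not in infinite dimension. Finiteness of the number of trends is not testable either.

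**JEL codes:** C12, C32.

**Keywords:** cointegration, common trends, functional data, I(2), multicointegration, seasonal unit roots, variance ratio.

## 1 Introduction

Nielsen, Seo and Seong (2023), henceforth NSS, show that the number of common trends of an I(1) series in a Hilbert space can be tested without knowing the dimension of the series. They call such tests asymptotically dimension invariant (ADI). That number is only one feature of unit root behavior. A series may also have trends of higher order, stochastic cycles of unknown period, and relations that involve differences or cumulated levels. We ask which of these features admit dimension-invariant inference.

All of them are described by the poles and zeros of the transfer function on the unit circle. At each frequency, the poles form a list $\kappa_1\ge\kappa_2\ge\cdots$, with one entry for each common trend, equal to its order of integration. The setting of NSS is the list $(1,\dots,1)$ at frequency zero. The zeros describe multicointegration. We find that ADI inference extends to the entire pole structure and does not extend to the zeros.

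The difficulty with general poles is that trends of different orders are correlated, and the correlations enter the limits of the usual statistics. We remove them by stacking lags of the series and using only the subspace of $\mathbb C^T$ spanned by the leading principal component scores. After stacking, the Brownian motion behind each higher-order trend appears in this subspace at every lower order. It can then be subtracted from the lower-order trends without changing the subspace.

We obtain four results. First, variance ratio statistics of the stacked series have limits that depend on the process only through its pole structure (Theorem 3.1). Second, this gives a consistent test with exact asymptotic size for any lower bound on that structure (Theorem 3.2). No test that tolerates mildly integrated roots is consistent against more structures at frequency zero (Theorem 3.3). Third, unknown frequencies have confidence sets that shrink at rate $1/T$, and the whole structure can be recovered with no prior bound on its size (Theorems 4.1 and 4.2). Fourth, in infinite dimension neither the zeros nor the finiteness of the number of trends can be tested (Theorems 5.1 and 5.2). The general positive results require a finite-dimensional unit root component and are pointwise in the data generating process.

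### Comparisons with existing work

First, our statistics descend from Breitung (2002). NSS apply his statistic after projecting on a few more principal components than there are trends, and we adopt this slack extraction. NSS and Chang, Kim and Park (2016) treat I(1) series. Taylor (2005) gives univariate variance ratio tests at known seasonal frequencies, and Duffy and Jiao (2025) adapt Breitung's test to a nonlinear model. Seo and Shang (2022, 2025) study fractionally cointegrated curves and the overall integration order of a curve series. Zhang, Robinson and Yao (2019) allow mixed orders when estimating static cointegrating relations. None of these papers tests a general Jordan structure.

Second, Beare and Seo (2020) and Franchi and Paruolo (2020) give representations of higher-order processes in Hilbert space. Rank tests for such processes have been developed in finite dimension: by Johansen (1995) and Paruolo (1996) for I(2) autoregressions, by Johansen and Schaumburg (1999) for seasonal ones, and by Gregoir (1999) for multiple roots at known frequencies. Bierens (2001) considers complex unit roots of a scalar series. We know of no earlier bandwidth-free test for an arbitrary structure, even in finite dimension. The description by Jordan blocks is from Bauer and Wagner (2012), lag stacking from realization theory (Ho and Kalman, 1966), and the testing of successive differences from Dickey and Pantula (1987).

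Third, Müller (2008) showed that robust consistent tests exist for a null of I(1) but not for a null of I(0). Theorem 3.3 is an analogue for general structures. Multicointegration was introduced by Granger and Lee (1989); for inference in finite dimension see Engsted, Gonzalo and Haldrup (1997) and Kheifets and Phillips (2023). Our impossibility proofs combine a standard mixture bound with a diagonal construction of the kind used in the theory of discernibility (Dembo and Peres, 1994).

Section 2 defines the unit root structure and Section 3 develops the tests. Section 4 treats unknown frequencies and bounds, Section 5 treats zeros, and Section 6 concludes. Proofs are in the appendices.

## 2 Unit root structure in Hilbert space

Let $\mathcal H$ be a real separable Hilbert space of any dimension, complexified when needed. We observe
$$X_t=\zeta(t)+Cx_t+\nu_t,\qquad x_t=Ax_{t-1}+\eta_t,\tag{2.1}$$
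where $x_t\in\mathbb R^n$, $0\le n<\infty$, and $C:\mathbb R^n\to\mathcal H$ is linear. We index the sample by $t=1,\dots,T$ after setting aside the initial values needed for lags.

**Assumption 1.**

(i) $\zeta$ is a polynomial of degree at most $q\ge0$, with $q$ known. Its coefficients and $x_0$ may be random.

(ii) All eigenvalues of $A$ have modulus one. The $\eta_t$ are iid with mean zero and finite variance $\Sigma$.

(iii) No eigenvector of $A$ lies in $\ker C$, and no eigenvector of $A'$ lies in $\ker\Sigma$.

(iv) $(\eta_t,\nu_t)$ is strictly stationary and ergodic, $\mathbb E\nu_t=0$, $\mathbb E\|\nu_t\|^2<\infty$, and $\mathbb E\langle\nu_t,\nu_0\rangle\to0$ as $t\to\infty$.

Condition (iii) says that the state is minimal. Under (iv), the remainder may be nonlinear, may depend on the trend shocks, and may have long memory or a singular long-run variance.

Let $\Omega\subset(-\pi,\pi]$ be the set of $\omega$ for which $e^{\mathrm i\omega}$ is an eigenvalue of $A$. The *pole structure* at $\omega$ is the partition $\kappa(\omega)=(\kappa_1\ge\kappa_2\ge\cdots)$ formed by the sizes of the corresponding Jordan blocks. It is empty if $\omega\notin\Omega$. For a partition $\kappa$, put
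$$d_j(\kappa)=\#\{b:\kappa_b>j\},\qquad e(\kappa)=\sum_b(\kappa_b-1)_+ .$$
Thus $d_0$ counts the common trends, and $e$ counts the unit roots in excess of one per trend. We write $\kappa\supseteq\kappa^0$ if $\kappa_b\ge\kappa^0_b$ for all $b$, with missing parts equal to zero. Equivalently, $d_j(\kappa)\ge d_j(\kappa^0)$ for all $j$.

**Remark 2.1.** The model of NSS has $A=I$. An I(2) system has only twos and ones in $\kappa(0)$. More generally, take a transfer function that is analytic near the closed unit disc, except for poles on the circle whose principal parts have finite rank. A minimal realization of the principal parts gives (2.1) for suitable initial values. This covers non-explosive functional autoregressions with compact coefficients.

## 3 ADI variance ratio tests

The statistics use $D\ge1$ lags, $K$ principal components and $m\ge0$ additional partial summations. Put $O_Dx=(Cx,CA^{-1}x,\dots,CA^{1-D}x)$, and let $D_0$ be the least $D\ge1$ for which $O_D$ is injective. If $n\ge1$, Assumption 1(iii) implies that $D_0$ is at most the degree of the minimal polynomial of $A$. One lag therefore suffices for an I(1) series and two suffice for an I(2) series.

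**Assumption 2.** $D$, $K$ and $m$ are fixed, $D\ge D_0$, and $K\ge n$.

Section 4.2 gives a data-driven choice. Write $L$ for the lag operator and $\Delta_\theta=1-e^{\mathrm i\theta}L$. For $j\ge0$, form
$$Y_t=\Delta_\theta^j\,(X_t,X_{t-1},\dots,X_{t-D+1}),\tag{3.1}$$
and remove a polynomial of degree $q$ by least squares. Let $P_j(\theta)$ be the orthogonal projection in $\mathbb C^T$ onto the first $K$ principal component score series. These are the leading eigenvectors of the $T\times T$ Gram matrix of the residuals. Zero eigenvalues are discarded, and ties are broken arbitrarily.

Let $R_a$ be the matrix that removes a polynomial of degree $a$, and let $(S_\theta y)_t=T^{-1}\sum_{s=1}^te^{\mathrm i\theta(t-s)}y_s$. Our statistics are the singular values $s_1\ge s_2\ge\cdots$ of
$$V_j(\theta)=S_\theta R\,[\,P,\ S_\theta P,\ \dots,\ S_\theta^mP\,],\qquad P=P_j(\theta),\tag{3.2}$$
where $R=R_{q+m}$ if $\theta=0$ and $R=I$ otherwise. For $D=1$ and $\theta=j=m=0$, the numbers $s_k^{-2}$ are the normalized VR(2,1) eigenvalues of NSS with zero bandwidths.

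### 3.1 Limit theory

Fix $\omega$ and a partition $\kappa$. Let $B_1,B_2,\dots$ be independent standard Brownian motions, real if $\omega\in\{0,\pi\}$ and circular complex otherwise. On $L^2[0,1]$ define $\mathcal I_hf(r)=\int_0^re^{\mathrm ih(r-s)}f(s)\,ds$ and $\mathcal I=\mathcal I_0$. Let $\mathcal R_a$ remove polynomials of degree $a$ if $\omega=0$, and be the identity otherwise. Let $\mathcal P$ be the projection onto
$$\mathcal W_j(h)=\mathcal R_q\operatorname{span}\{(1-\mathrm ih\mathcal I)^j\,\mathcal I^{l-1}B_b:\ 1\le l\le\kappa_b-j\},\tag{3.3}$$
and put
$$\mathcal V_j(h)=\mathcal I_h\mathcal R_{q+m}[\,\mathcal P,\ \mathcal I_h\mathcal P,\dots,\mathcal I_h^m\mathcal P\,],\qquad N_j(\kappa)=\sum_{b:\,\kappa_b>j}(\kappa_b-j+m).$$

**Theorem 3.1.** *Let Assumptions 1 and 2 hold, fix $\omega\in[0,\pi]$, and take $\kappa=\kappa(\omega)$. Let $h$ range over a compact interval, except that $h=0$ if both $\omega=0$ and $m\ge1$. Then, jointly in finitely many $(j,k)$ and as processes in $h$ under the uniform norm,*
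$$s_k\{V_j(\omega+h/T)\}\xrightarrow{\ d\ }s_k\{\mathcal V_j(h)\}.$$
*Almost surely, $\mathcal V_j(h)$ has rank $N_j(\kappa)$ for all these $h$.*

The limit does not involve $C$, $\Sigma$, the law of $\nu_t$, the dimension, $D$ or $K$. Unit roots at other frequencies do not affect it and need not be filtered out.

**Remark 3.1.** No condition on the eigenvalues of the stationary component is needed. Remark 3.3 of NSS notes that variance operators of higher-order systems cannot be scaled to block-diagonal limits. Our proof works with subspaces of $\mathbb C^T$ and does not scale these operators.

**Remark 3.2.** Without stacking, correlation across orders does matter. An instance arises in Theorem 3.3 of NSS, on their inverse test. With one trend, $K=2$, their $d_L=2$, and no deterministic terms, the stated limit is $\mathcal A=\min_c\|B-c\,\mathcal IW\|^2$ for independent Brownian motions $B$ and $W$. Their assumptions do not imply independence: for $X_t=(\sum_{s\le t}\epsilon_s,\epsilon_t)'$, their derivation gives $B=W$.

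The two laws differ. Under independence, $\mathcal IW$ is nearly orthogonal to $f_0(r)=\sqrt2\sin(\pi r/2)$ with positive probability, so $\liminf_{x\to\infty}x^{-1}\log\mathrm P(\mathcal A>x)\ge-\pi^2/8$. If $B=W$, Schilder's theorem bounds the upper limit by $-\min\frac12\|f'\|^2$, with the minimum over the closed set $\{f:f(0)=0,\ \min_c\|f-c\mathcal If\|\ge1\}$. This minimum exceeds $\pi^2/8$, because equality would force $f=\pm f_0$, which is not orthogonal to its integral.

### 3.2 Tests on the pole structure

For a nonempty partition $\kappa^0$, consider
$$H_0:\kappa(\omega)\supseteq\kappa^0\qquad\text{vs}\qquad H_1:\kappa(\omega)\not\supseteq\kappa^0.\tag{3.4}$$
The test statistic is
$$\tau_T(\theta)=\prod_{j=0}^{\kappa_1^0-1}s_{N_j(\kappa^0)}\{V_j(\theta)\}.$$
Let $\tau_\infty(h)$ be the same product formed from $\mathcal V_j(h)$ with $\kappa=\kappa^0$. For $\alpha\in(0,1)$, let $c_\alpha$ be an $\alpha$-quantile of $\tau_\infty(0)$. It depends only on $\kappa^0$, $m$, $q$, and on whether $\omega$ is $0$, $\pi$ or neither. We reject when $\tau_T(\omega)<c_\alpha$.

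**Theorem 3.2.** *Let Assumptions 1 and 2 hold.*

(i) *If $\kappa(\omega)=\kappa^0$, the rejection probability tends to $\alpha$.*

(ii) *If $\kappa(\omega)\supseteq\kappa^0$, its upper limit is at most $\alpha$.*

(iii) *If $\kappa(\omega)\not\supseteq\kappa^0$ and $m\ge e(\kappa(\omega))$, it tends to one.*

**Remark 3.3.** When $\kappa^0$ consists of $d$ ones, (3.4) says that there are at least $d$ common trends, whatever their orders. The additional summations are what make this test consistent. With $m=0$, two I(1) trends and one I(2) trend both leave two nonvanishing singular values. With $m=1$, they leave four and three, respectively.

### 3.3 Why the hypothesis is one-sided

One may ask for a test of $\kappa^0$ that also detects every larger structure. Such a test cannot be robust to persistent stationary components. Let $\kappa\supseteq\kappa^0$ with $\kappa\ne\kappa^0$, and put $p=d_0(\kappa)$. Let $\mathrm P_\rho$ be the law of the series in $\mathbb R^p$ given by
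$$(1-L)^{\kappa_b^0}(1-\rho L)^{\kappa_b-\kappa_b^0}X_{b,t}=\epsilon_{b,t},\qquad b=1,\dots,p,$$
with iid standard normal errors and zero initial values. Its transfer function has pole structure $\kappa^0$ for $\rho<1$ and $\kappa$ for $\rho=1$. In the spirit of Phillips and Magdalinos (2007), call a sequence $\rho_T\in[0,1)$ *mild* if $T(1-\rho_T)\to\infty$.

**Theorem 3.3.**

(i) *With $\omega=0$, $D\ge\kappa_1$ and $K=pD$, the rejection probability of our test tends to $\alpha$ under $\mathrm P_{\rho_T}$ for every mild sequence.*

(ii) *If the rejection probability of any test tends to one under $\mathrm P_1$, then it tends to one under $\mathrm P_{\rho_T}$ for some mild sequence.*

Thus a test whose level survives mild sequences cannot be consistent against any structure outside $H_1$. By Theorem 3.2, ours is consistent against each structure in $H_1$ once $D$, $K$ and $m$ are large enough.

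## 4 Determination of the unit root structure

### 4.1 Unknown frequencies

Let $\Theta\subset(0,\pi)$ be a compact interval, and define
$$\Omega^0=\{\omega\in\Theta:\kappa(\omega)\supseteq\kappa^0\},\qquad\mathcal C_T=\{\theta\in\Theta:\tau_T(\theta)\ge c_\alpha\}.$$
By Theorem 3.2, $\mathcal C_T$ covers each point of $\Omega^0$ with asymptotic probability at least $1-\alpha$.

**Theorem 4.1.** *Let Assumptions 1 and 2 hold, with $m\ge e(\kappa(\omega))$ for all $\omega\in\Theta$.*

(i) *If $\Omega^0$ is empty, then $\sup_\Theta\tau_T\to0$ in probability.*

(ii) *Otherwise, $\sup_{\theta\in\mathcal C_T}\operatorname{dist}(\theta,\Omega^0)=O_P(1/T)$, where the supremum of an empty set is zero.*

(iii) *If $\Omega^0=\{\omega\}$ with $\omega$ interior to $\Theta$ and $\kappa(\omega)=\kappa^0$, then $\sup_\Theta\tau_T\xrightarrow{d}\sup_{h\in\mathbb R}\tau_\infty(h)$. This law depends on neither $\omega$ nor $\Theta$.*

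### 4.2 Removing the upper bounds

Let $\hat r(\theta,j,D)$ be the number of eigenvalues above $T^{3/2}$ of the Gram matrix of the detrended series (3.1). Proceed as follows.

1. Let $\hat D$ be the least $D\ge1$ with $\hat r(0,0,D+1)=\hat r(0,0,D)$, and let $\hat n$ be the common value. Take $D=\hat D$ and $K=\hat n$. If $\hat n=0$, stop.
2. Maximize $\|S_\theta P_0(0)\|$ over the circle. At the maximizer $\hat\omega$, record the partition with $d_j=\hat r(\hat\omega,j,\hat D)-\hat r(\hat\omega,j+1,\hat D)$ for $0\le j<\hat n$.
3. Delete the open arc of radius $T^{-1/2}$ around $\hat\omega$. Repeat step 2 on the remaining set until the recorded parts add up to $\hat n$.

If a step is undefined, the output is arbitrary.

**Theorem 4.2.** *Let Assumption 1 hold. With probability tending to one, $(\hat D,\hat n)=(D_0,n)$, and the procedure returns exactly one point $\hat\omega$ for each $\omega\in\Omega$, together with the partition $\kappa(\omega)$. The circular distance between $\hat\omega$ and $\omega$ is $O_P(1/T)$. Theorems 3.2 and 4.1 remain valid with $D=\hat D$, $m=\hat n$ and $K=\hat n+k_0$, for any fixed integer $k_0\ge0$.*

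The threshold $T^{3/2}$ depends on the units of measurement and gives no control of error rates. In applications it is best used to suggest bounds. Given $D$, $K$ and $m$, the tests themselves are scale invariant.

## 5 The limits of dimension invariance

We now work at frequency zero. Consider processes that satisfy Assumption 1 with $\zeta=0$, $x_0=0$ and $\Omega\subseteq\{0\}$, and in which $\eta_t=\Gamma\epsilon_t$ and $\nu_t=\Psi(L)\epsilon_t$. Here $\epsilon_t$ is iid Gaussian in $\mathcal H$ with injective variance, $\Gamma$ is bounded, and $\Psi$ is a polynomial with bounded operator coefficients. The transfer function is
$$G(z)=C(I-Az)^{-1}\Gamma+\Psi(z).$$

For $k\ge1$, consider the $\mathcal H$-valued polynomials $v(z)$ with $G(z)^*v(z)=O(|1-z|^k)$ as real $z\to1$. Let $\mu_k$ be the dimension of the space of their values $v(1)$. Thus $\mu_1>0$ means that some combination of levels and differences, with a nonzero coefficient on the levels, is still stationary after cumulation. This is multicointegration.

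Let $\mathcal G$ be the class of such processes with $\sum_k\mu_k<\infty$. The *zero structure* is the partition $\lambda$ that has $\mu_k$ parts of size at least $k$. Write $\mathcal G(\kappa,\lambda)$ for the subclass with given poles and zeros. A set of pairs $(\kappa,\lambda)$ is *consistently testable* if there are tests $\phi_T(X_1,\dots,X_T)\in[0,1]$ such that, for every process in $\mathcal G$, $\mathbb E\phi_T\to0$ when its pair is in the set and $\mathbb E\phi_T\to1$ otherwise.

**Theorem 5.1.**

(i) *If $\dim\mathcal H<\infty$, every set of pairs is consistently testable.*

(ii) *If $\dim\mathcal H=\infty$, a set of pairs is consistently testable if and only if membership does not depend on $\lambda$. Moreover, for every $\kappa$, every nonempty $\lambda$ and all tests,*
$$\inf_{\mathcal G(\kappa,\lambda)}\ \liminf_{T\to\infty}\mathbb E\phi_T\ \le\ \sup_{\mathcal G(\kappa,\emptyset)}\ \limsup_{T\to\infty}\mathbb E\phi_T.\tag{5.1}$$

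Inequality (5.1) also applies to $1-\phi_T$. Whichever class is taken as the null, no test can guarantee asymptotic power above its asymptotic size. The limits are taken at fixed processes, so this is stronger than a failure of uniformity.

**Remark 5.1.** For a process in $\mathcal G$ with $\mathcal H=\mathbb R^p$, the proof shows that the partial sums of $X_t$ have exactly $p-\mu_1$ common trends. Apply Theorem 3.2 to them with $\kappa^0$ consisting of $p-r$ ones. This gives a bandwidth-free test of $\mu_1\le r$, for $r<p$, that does not require the cointegration rank. It is consistent when $m\ge n$.

The last result concerns the assumption $n<\infty$, which we share with NSS.

**Theorem 5.2.** *Let $\dim\mathcal H=\infty$. Consider the processes $X_t=\Pi\sum_{s=1}^t\epsilon_s+(I-\Pi)\epsilon_t$, with $\epsilon_t$ as above and $\Pi$ an orthogonal projection. For all tests,*
$$\inf_{\operatorname{rank}\Pi<\infty}\ \liminf_{T\to\infty}\mathbb E\phi_T\ \le\ \sup_{\operatorname{rank}\Pi=\infty}\ \limsup_{T\to\infty}\mathbb E\phi_T.$$

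## 6 Conclusion

When the unit root component is finite-dimensional, variance ratio inference reaches its frequencies and Jordan blocks, in any dimension and without long-run variance estimation. In infinite dimension, the zeros and the finiteness assumption itself cannot be tested without further restrictions. Our results are asymptotic. We have not studied finite-sample accuracy or local power, and the critical values for new structures must be simulated from (3.3).

## Appendix A: Notation and preliminary results

Norms are Euclidean or operator norms unless marked HS for Hilbert–Schmidt. We write $v\cdot y$ for the bilinear extension of the inner product. The *data operator* of a sequence $y_t$ is $v\mapsto(v\cdot y_t)_{t=1}^T$. Suprema that may not be measurable are handled with outer probability.

For continuous $f$, let $E_\omega f=(T^{-1/2}e^{\mathrm i\omega t}f(t/T))_{t=1}^T$. For $\omega,\omega'\in(-\pi,\pi]$,
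$$\langle E_\omega f,E_{\omega'}g\rangle\to1_{\{\omega=\omega'\}}\langle f,g\rangle,\qquad R_aE_\omega f=E_\omega\mathcal R_af+o(1),\tag{A.1}$$
$$S_{\theta_T}E_\omega f=\begin{cases}E_\omega\mathcal I_hf+o(1)&\text{if }T(\theta_T-\omega)\to h,\\ o(1)&\text{if }T|e^{\mathrm i\theta_T}-e^{\mathrm i\omega}|\to\infty.\end{cases}\tag{A.2}$$
For Lipschitz functions these follow from Riemann sums and summation by parts. They extend to continuous functions by uniform approximation, since $\|S_\theta\|\le\|S_\theta\|_{\rm HS}\le1$.

Assumption 1 holds throughout this appendix. Index all Jordan blocks of $A$ by $b$, and let block $b$ have frequency $\omega_b$ and size $\kappa_b$.

**Lemma A.1.** *There are complex linear coordinates $y_{b,l,t}$ of $x_t$, $1\le l\le\kappa_b$, such that*
$$\Delta_{\omega_b}y_{b,l}=e^{\mathrm i\omega_b}Ly_{b,l-1}+\eta_{b,l},\tag{A.3}$$
*where $y_{b,l}=0$ for $l\le0$ and $\eta_{b,l,t}$ is linear in $\eta_t$. Jointly and uniformly in $r=t/T$,*
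$$T^{1/2-l}e^{-\mathrm i\omega_bt}y_{b,l,t}\xrightarrow{\ d\ }\mathcal I^{l-1}B_b(r),$$
*and the $B_b$ belonging to one frequency are independent standard Brownian motions, real or complex as in Section 3.1. Almost surely, for the blocks at any one frequency and all polynomials $p_b$,*
$$\textstyle\sum_bp_b(\mathcal I)B_b\text{ is a polynomial function only if every }p_b=0.\tag{A.4}$$

*Proof.* The Jordan form gives (A.3), with $y_{b,1,t}=u_b'x_t$ for a left eigenvector $u_b$. Use real coordinates at $0$ and $\pi$, and conjugate coordinates at $\pm\omega$.

Order the blocks at one frequency by decreasing size. The first $\kappa_b$ coordinates of any earlier block obey the same recursion as block $b$. We may therefore subtract a multiple of them from the coordinates of block $b$, and rescale, while preserving (A.3). By Assumption 1(iii), the Hermitian form $u'\Sigma\bar u$ is positive definite on the left eigenspace. Gram–Schmidt orthogonalization in this order makes the $\eta_{b,1,t}$ at that frequency uncorrelated with unit variance.

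The Lindeberg functional central limit theorem now gives the limit for $l=1$; compare Chan and Wei (1988). At nonreal roots the limit is circular, because $\sum_{t\le T}e^{-2\mathrm i\omega t}$ is bounded. For $l\ge2$, $e^{-\mathrm i\omega_bt}y_{b,l,t}$ is the partial sum of the preceding demodulated coordinate, up to a uniform error $O_P(T^{1/2})$. Induction gives its limit.

For (A.4), let $a$ be the lowest power occurring in any $p_b$. Differentiating $a$ times shows that a nonzero combination of the $B_b$ is continuously differentiable. This is impossible, since their quadratic covariation matrix is the identity. ∎

**Lemma A.2.** *With $w_t=(\eta_t,\nu_t)$, almost surely*
$$\sup_\theta\max_{t\le T}\Big\|T^{-1}\sum_{s=1}^te^{-\mathrm i\theta s}w_s\Big\|\to0.$$

*Proof.* This is the uniform Wiener–Wintner theorem (Bourgain, 1990), and we recall the usual argument. For $J\le T$, van der Corput's inequality gives
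$$\sup_\theta\Big\|\frac1T\sum_{t=1}^Te^{-\mathrm i\theta t}w_t\Big\|^2\le\frac4J\sum_{a=0}^{J-1}\Big|\frac1T\sum_{t=1}^{T-a}\langle w_{t+a},w_t\rangle\Big|.$$
The right side converges almost surely to $4J^{-1}\sum_{a<J}|\mathbb E\langle w_a,w_0\rangle|$, which tends to zero as $J\to\infty$. The sum up to $t$ is thus $o(t)$ uniformly in $\theta$, and the claim follows. ∎

**Coupling.** If $f_T(\xi_T)\xrightarrow{d}f(\xi)$ for measurable maps between Polish spaces, there are copies of $\xi_T$ and $\xi$ for which the convergence is almost sure (Kallenberg, 2002, Corollary 6.12). We may therefore take a copy of the whole process for each $T$ so that three statements hold almost surely, for all fixed lags. The conclusion of Lemma A.2 holds. The sample autocovariance operators of $w_t$ converge in norm. Finally,
$$T^{-l}(e^{\mathrm i\omega_b}L)^ay_{b,l}=E_{\omega_b}\mathcal I^{l-1}B_b+o(1).\tag{A.5}$$
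We fix an outcome for which these statements and (A.4) hold. Constants may depend on it.

Now fix $\omega\in(-\pi,\pi]$, $j$ and $D$, and let $\theta=\omega+h_T/T$ with $h_T\to h$. Since $x_{t-a}-A^{-a}x_t$ is a finite moving average of $\eta_t$,
$$(X_t,\dots,X_{t-D+1})=\text{polynomial}+\sum_{b,l}o_{b,l}\,y_{b,l,t}+\xi_t.$$
Here $\xi_t$ is a finite moving average of $w_t$, and the $o_{b,l}$ are the columns of $O_D$ in the new coordinates. Call $(b,l)$ *removed* if $\omega_b=\omega$ and $l\le j$, and *retained* otherwise. The number of retained pairs is
$$N=n-\sum_{b:\,\omega_b=\omega}\min(\kappa_b,j).\tag{A.6}$$
By (A.3), $\tilde\xi=\Delta_\omega^j(\xi+\sum_{\rm removed}o_{b,l}y_{b,l})$ is also a finite moving average of $w_t$. Let $Fv=(v\cdot o_{b,l})_{\rm retained}$. This map is onto $\mathbb C^N$ if $D\ge D_0$.

**Lemma A.3.** *The data operator of the detrended series (3.1) is*
$$Y=W\Lambda F+Z,$$
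*where $\Lambda$ is diagonal with entries at least $T$. Each of the $N$ columns of $W$ is $E_{\omega_b}f_{b,l}+o(1)$. The $f_{b,l}$ are linearly independent at each frequency, and those at $\omega$ span $\mathcal W_j(h)$. Further, $\|Z\|=O(T^{1/2})$, and $T^{-1}\|Zv\|^2\to\mathbb E|v\cdot\tilde\xi_0|^2$ uniformly on bounded sets. If $P_W$ projects onto the columns of $W$, then*
$$\sup_\vartheta\|S_\vartheta Z\|+\|(I-R_{q+m})Z\|+\|P_WZ\|=o(T^{1/2}).\tag{A.7}$$

*Proof.* By (A.3), $\Delta_{\omega_b}^cy_{b,l}$ equals $(e^{\mathrm i\omega_b}L)^cy_{b,l-c}$ plus a finite moving average of $\eta_t$.

If $\omega_b=\omega$, write $\Delta_\theta=\Delta_\omega-\delta e^{\mathrm i\omega}L$, where $T\delta\to\mathrm ih$. Then
$$\Delta_\theta^jy_{b,l}=\sum_{a=0}^j\binom ja(-\delta e^{\mathrm i\omega}L)^a\Delta_\omega^{j-a}y_{b,l}.$$
For $l\le j$, the terms with $a\ge1$ have norm $O(1)$ by (A.5). For $l>j$, (A.5) gives
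$$T^{j-l}\Delta_\theta^jy_{b,l}=E_\omega(1-\mathrm ih\mathcal I)^j\mathcal I^{l-j-1}B_b+o(1).$$

If $\omega_b\ne\omega$, write $\Delta_\theta=1-\gamma+\gamma\Delta_{\omega_b}$ with $\gamma=e^{\mathrm i(\theta-\omega_b)}$. This gives
$$T^{-l}\Delta_\theta^jy_{b,l}=(1-e^{\mathrm i(\omega-\omega_b)})^jE_{\omega_b}\mathcal I^{l-1}B_b+o(1).$$

Take the normalized retained series, after detrending, as the columns of $W$. Their stated properties follow from (A.1) and (A.4). In particular, $W^*W$ has a positive definite limit.

The remainder is $Z=R_qZ_0+O(1)$, where $Z_0$ is the data operator of $\tilde\xi$. Convergence of the autocovariances gives the first two claims for $Z_0$, and Lemma A.2 gives $\sup_\vartheta\|S_\vartheta Z_0\|=o(T^{1/2})$. By Lemma A.2 and summation by parts, $\|(E_{\omega'}f)^*Z_0\|=o(T^{1/2})$ for Lipschitz $f$, and hence for continuous $f$. It follows that $Z=Z_0+o(T^{1/2})$ and that (A.7) holds. ∎

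**Lemma A.4.** *Let Assumption 2 also hold, and put $P=P_j(\theta)$. For any matrices $M=M_T$ with $\|M\|\le1$ and $\|MZ\|=o(T^{1/2})$, we have $\|M(P-P_W)\|\to0$.*

*Proof.* **Step 1: directions with no variation.** Let $\mathcal N=\{v:Fv=0,\ \mathbb E|v\cdot\tilde\xi_0|^2=0\}$, a nonrandom closed subspace. We show that $Y$ vanishes on $\mathcal N$ for every $\theta$.

Take $v\in\mathcal N$ and work on the original probability space. The series
$$u_t=v\cdot\xi_t+\sum_{\rm removed}(v\cdot o_{b,l})\,y_{b,l,t}$$
satisfies $\Delta_\omega^ju=0$, so $e^{-\mathrm i\omega t}u_t$ is a polynomial in $t$. Hence $\|u\|$ is either zero or of exact order $T^{a+1/2}$ for some integer $a$. For every integer $l$, $T^{-l}\|u\|$ therefore tends almost surely to $0$ or $\infty$.

Suppose some $v\cdot o_{b,l}\ne0$, and take the largest such $l$. By Lemma A.1, $T^{-l}\|u\|$ converges in law to a variable with values in $(0,\infty)$, a contradiction. Thus all $v\cdot o_{b,l}$ vanish, and $\Delta_\omega^j(v\cdot\xi)=0$.

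The spectral measure of $v\cdot\xi_t$ is then supported on at most one point. It is also dominated by a multiple of the measure with Fourier coefficients $\mathbb E\langle w_a,w_0\rangle$, which has no atoms because these coefficients tend to zero. So $v\cdot\xi_t=0$ almost surely. By separability, we may assume that $Y$ vanishes on all of $\mathcal N$ at our fixed outcome.

**Step 2: the smallest singular value used.** Let $K'=\min(K,\operatorname{codim}\mathcal N)$. Then $K'\ge N$, because $F$ is onto and $K\ge n$. Fix a $K'$-dimensional subspace of $\mathcal N^\perp$. Suppose that, along a subsequence, it contains unit vectors $v_T\to v$ with $\|Yv_T\|=o(T^{1/2})$. Applying $P_W$ and using (A.7) gives $\|W\Lambda Fv_T\|=o(T^{1/2})$, so $Fv=0$. It also gives $\|Zv_T\|=o(T^{1/2})$. Hence $v\in\mathcal N$, a contradiction.

Thus $s_{K'}(Y)\ge cT^{1/2}$ for large $T$, and by Step 1 the projection $P$ has rank $K'$. Consequently $P=YU$ for an operator with $\|U\|=O(T^{-1/2})$. If $K'=0$, there is nothing to prove.

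**Step 3: comparison of the projections.** Since $K'\ge N$, we have $\|(I-P)Y\|=s_{K'+1}(Y)\le\|Z\|$. Therefore $\|(I-P)W\Lambda F\|\le2\|Z\|$, which gives $\|(I-P)P_W\|=O(T^{-1/2})$. Finally,
$$M(P-P_W)=M(I-P_W)ZU-MP_W(I-P),$$
and both terms tend to zero. ∎

## Appendix B: Proofs of theorems

### B.1 Proof of Theorem 3.1

Work at the fixed outcome, with $h_T\to h$. By (A.7), Lemma A.4 applies to each $M_a=S_\theta RS_\theta^a$, $0\le a\le m$. We may thus replace $P$ by $P_W$ in (3.2).

Choose an orthonormal basis of the span of the $f_{b,l}$ at each frequency $\omega'$. Let $Q$ have as columns the images of these bases under $E_{\omega'}$. By (A.1), $Q^*Q\to I$ and $P_W=QQ^*+o(1)$. By (A.1) and (A.2), $M_a$ sends the columns with $\omega'\ne\omega$ to $o(1)$. It sends a column $E_\omega f$ to $E_\omega\mathcal I_h\mathcal R_{q+m}\mathcal I_h^af+o(1)$. When $\omega=0$ and $m=0$, the factor $R$ is immaterial because $R_qP=P$.

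The Gram matrix of $[M_0Q,\dots,M_mQ]$ therefore converges, and $s_k\{V_j(\theta)\}\to s_k\{\mathcal V_j(h)\}$. This holds for every convergent sequence $h_T$, so the convergence is uniform on compact sets. The weak convergence follows.

For the rank, first let $\omega\ne0$. We have $\mathcal I_h=\mathcal I(1-\mathrm ih\mathcal I)^{-1}$, and the polynomials $x^a(1-\mathrm ihx)^{m-a}$, $0\le a\le m$, span all polynomials of degree at most $m$. The range of $\mathcal V_j(h)$ is thus the image of
$$\operatorname{span}\{\mathcal I^{l-1}B_b:\ \kappa_b>j,\ 1\le l\le\kappa_b-j+m\}\tag{B.1}$$
under the injective operator $\mathcal I_h(1-\mathrm ih\mathcal I)^{j-m}$. By (A.4), it has dimension $N_j(\kappa)$.

If $\omega=h=0$, then $\mathcal R_{q+m}\mathcal I^a\mathcal R_q=\mathcal R_{q+m}\mathcal I^a$ for $a\le m$. The range is the image of (B.1) under $\mathcal I\mathcal R_{q+m}$, which is injective on (B.1) by (A.4). If $\omega=m=0$, the rank is $\dim\mathcal W_j(h)=N_j(\kappa)$. ∎

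### B.2 Proof of Theorem 3.2

(i) By Theorem 3.1, $\tau_T(\omega)\xrightarrow{d}\tau_\infty(0)$, and the limit is positive almost surely. It remains to show that it has no atom at any $c>0$.

Let $G_j$ be block diagonal, with $m+1$ copies of the Gram matrix of the detrended spanning functions in (3.3), for $h=0$ and $\kappa=\kappa^0$. Let $H_j$ be the Gram matrix of their images under $\mathcal I\mathcal R_{q+m}\mathcal I^a$, $0\le a\le m$. The nonzero squared singular values of $\mathcal V_j(0)$ are the eigenvalues of $G_j^{-1}H_j$. So $\tau_\infty(0)=c$ implies
$$\det\Big(c^2\bigotimes_jG_j-\bigotimes_jH_j\Big)=0.$$
This determinant is a continuous real polynomial in the paths $B_b$.

Evaluate it at $B_b=\varphi_b^{(\kappa_b^0-1)}$, where the $\varphi_b$ are nonzero smooth functions with disjoint compact supports in $(0,\varepsilon)$. Before detrending, the spanning functions are supported in $(0,\varepsilon)$ and are linearly independent modulo polynomials. Any combination $f$ of them has $\|f\|_{L^1}\le\varepsilon^{1/2}\|f\|$. Both $\mathcal I$ and projection onto polynomials of fixed degree are bounded from $L^1$ to $L^2$. All eigenvalues of $G_j^{-1}H_j$ are therefore $O(\varepsilon)$, and the determinant is nonzero for small $\varepsilon$.

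Wiener measure has full support, so the determinant is not almost surely zero. A nonconstant element of a finite sum of Wiener chaoses has a density (Shigekawa, 1980). Hence the determinant is almost surely nonzero.

(ii) Construct the limits for $\kappa=\kappa(\omega)$ and $\kappa^0$ from the same $B_b$. The space (3.3) for $\kappa$ contains the one for $\kappa^0$. The operator $\mathcal V_j\mathcal V_j^*$ is a sum of terms $\mathcal M\mathcal P\mathcal M^*$ with fixed $\mathcal M$, so its eigenvalues increase with $\mathcal P$. The limit of $\tau_T(\omega)$ is therefore at least $\tau_\infty(0)$. The portmanteau theorem and (i) give the bound.

(iii) Some $j<\kappa_1^0$ has $d_j(\kappa)<d_j(\kappa^0)$. For this $j$,
$$N_j(\kappa)\le(m+1)d_j(\kappa)+e(\kappa)<(m+1)d_j(\kappa^0)\le N_j(\kappa^0).$$
By Theorem 3.1, factor $j$ of $\tau_T(\omega)$ tends to zero. The other factors are at most $(m+1)^{1/2}$, and $c_\alpha>0$. ∎

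### B.3 Proof of Theorem 3.3

(i) Fix $j$, and set $\epsilon_{b,t}=0$ for $t\le0$. Since $K=pD$, $P$ projects onto the whole detrended column space. Write $k=\kappa_b^0$ and $a=\kappa_b-k$. Coordinate $b$ contributes the series $\psi(L)\epsilon_b$ with
$$\psi(z)=u(z)(1-z)^{j-k}(1-\rho z)^{-a},\qquad\deg u<D.$$
As $D\ge k+a$, these filters include $(1-z)^{-l}$ for $1\le l\le k-j$. After normalizing and detrending, the corresponding series form a matrix $W$ whose limit is that of Lemma A.3 for $\kappa^0$.

Put $J=D+j$. By partial fractions, the rest of each $\psi$ lies in the span of the Laguerre system
$$z^r\quad(0\le r<J),\qquad z^J\frac{\sqrt{1-\rho^2}}{1-\rho z}\Big(\frac{z-\rho}{1-\rho z}\Big)^r\quad(0\le r<a),$$
which is orthonormal on the unit circle. Each member $\chi(z)=\sum_s\chi_sz^s$ satisfies $|\chi|^2\le2/(1-\rho)$ and $|\chi'/\chi|\le c/(1-\rho)$ there. By Parseval's identity, $\sum_ss\chi_s^2\le c/(1-\rho)$.

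Let $Z$ have the columns $\chi(L)\epsilon_b$, and put $\delta_T=\{T(1-\rho_T)\}^{-1}\to0$. The entries of $T^{-1}Z'Z-I$ are Gaussian quadratic forms. By the preceding bounds, their means and variances are $O(\delta_T)$. Also, for any nonrandom matrix $M$,
$$\mathbb E\|MZ\|_{\rm HS}^2\le c\,\|M\|_{\rm HS}^2\,T\delta_T.$$
This gives $\|MZ\|=o_P(T^{1/2})$ for $M=I-R_q$, for the matrices $M_a$ of B.1, and for averaging over any fixed number of equal time blocks. Block averages approximate the columns of $W$ arbitrarily well in probability, so $\|P_WZ\|=o_P(T^{1/2})$ too.

Now $P-P_W$ projects onto a subspace of the range of $(I-P_W)R_qZ=Z+o_P(T^{1/2})$. The smallest singular value of this matrix is $T^{1/2}(1+o_P(1))$. Hence $\|M_a(P-P_W)\|\to0$ in probability, and B.1 and B.2(i) finish the proof.

(ii) Let $\rho=1-c/T$ with $c$ fixed, and let $H$ be the $T\times T$ matrix of the filter $(1-\rho)L/(1-\rho L)$. It is strictly lower triangular, $\|H\|_{\rm HS}\le c$, and $I-H$ is the matrix of $(1-L)/(1-\rho L)$. Thus
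$$\mathrm{KL}(\mathrm P_\rho\,\|\,\mathrm P_1)=\tfrac12\sum_b\big\|(I-H)^{\kappa_b-\kappa_b^0}-I\big\|_{\rm HS}^2\le p(1+c)^{2\kappa_1}.$$
The acceptance probabilities $\beta_\rho$ of any test satisfy $\beta_\rho\log(1/\beta_1)\le\mathrm{KL}+\log2$. So $\beta_1\to0$ implies $\beta_{1-c/T}\to0$ for each fixed $c$. A diagonal argument gives the same conclusion for some $c_T\to\infty$ with $c_T\le T$. ∎

### B.4 Proof of Theorem 4.1

Work at the fixed outcome. The projection $P_0=P_0(\theta)$ does not depend on $\theta$. Lemma A.4, (A.7) and (A.2) give
$$\|S_{\theta_T}P_0\|\to0\quad\text{whenever}\quad T\operatorname{dist}(\theta_T,\Omega)\to\infty,\tag{B.2}$$
with distance measured on the circle.

Every sequence in $\Theta$ has a subsequence of one of two kinds. In the first, (B.2) applies, so the factor $j=0$ forces $\tau_T(\theta_T)\to0$. In the second, $T(\theta_T-\omega)\to h$ for some $\omega\in\Omega\cap\Theta$. Then B.1 gives the limit of $\tau_T(\theta_T)$. If $\omega\notin\Omega^0$, that limit is zero by the rank comparison in B.2(iii). If $\kappa(\omega)=\kappa^0$, it is $\tau_\infty(h)$.

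This proves (i). Since $c_\alpha>0$, it also shows that $T\operatorname{dist}(\theta_T,\Omega^0)$ is bounded along every sequence $\theta_T\in\mathcal C_T$, which proves (ii). For (iii), applying the two cases to near-maximizers gives the upper bound, and taking $\theta_T=\omega+h/T$ gives the lower bound. ∎

### B.5 Proof of Theorem 4.2

In Lemma A.3, the nonzero singular values of $W\Lambda F$ are at least $cT$, while $\|Z\|=O(T^{1/2})$. So $\hat r(\theta,j,D)=\operatorname{rank}F$ for large $T$. Passing to subsequences extends this to all bounded sequences $h_T$.

For $j=0$, $\operatorname{rank}F=\operatorname{rank}O_D$. If $\ker O_{D+1}=\ker O_D$, this kernel is invariant under $A^{-1}$ and lies in $\ker C$. It is then zero by Assumption 1(iii). Hence $(\hat D,\hat n)=(D_0,n)$ for large $T$.

Suppose the previous rounds were correct and some $\omega\in\Omega$ has not been found. For large $T$ it lies outside the deleted arcs, and $\|S_\omega P_0\|$ has a positive limit by B.1. By (B.2), the next maximizer is within $O(1/T)$ of a point of $\Omega$. That point is new, because the deleted arcs have radius $T^{-1/2}$. By (A.6), the recorded differences are its numbers $d_j$. The recorded parts add up to $n$ exactly when $\Omega$ is exhausted.

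These almost sure statements for the coupled copies give the claims in probability. Finally, with probability tending to one, the data-driven $D$, $K$ and $m$ equal constants that satisfy Assumption 2 and $m\ge e(\kappa(\omega))$ for all $\omega$. ∎

### B.6 Proof of Theorem 5.1

**Sufficiency and part (i).** The counts in B.5 at $\theta=0$ estimate $\kappa$ consistently in any dimension. This proves sufficiency in (ii).

Let $\mathcal H=\mathbb R^p$. Since $\sum_k\mu_k<\infty$, $\det G$ does not vanish identically. The local Smith–McMillan form is
$$G(z)=U_1(z)\operatorname{diag}\{(1-z)^{a_1},\dots,(1-z)^{a_p}\}\,U_2(z),$$
with $U_1$ and $U_2$ analytic and invertible at $1$. The negative exponents are minus the Jordan block sizes of a minimal realization (Kailath, 1980, Chapter 6). From the definition, $\mu_k=\#\{b:a_b\ge k\}$.

Write $\Psi(z)=\sum_{a<k}\Psi^{(a)}(1-z)^a+(1-z)^k\tilde\Psi(z)$. The $k$-fold partial sum of $X_t$ is then the sum of $\tilde\Psi(L)\epsilon_t$, a combination of iterated partial sums of $\epsilon_t$, and a random polynomial of degree below $k$. After a minimal realization, it satisfies Assumption 1 with $q=k-1$ and transfer function $(1-z)^{-k}G(z)$. Its number of common trends is $\#\{b:a_b<k\}=p-\mu_k$. Estimate this number for $k=1,2,\dots$, and stop when it reaches $p$. This estimates $\lambda$ consistently and proves (i).

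**A family of processes.** Necessity in (ii) follows from (5.1), applied to $\phi_T$ and to $1-\phi_T$. To prove (5.1), fix an orthonormal basis, and let the coordinates of $\epsilon_t$ be independent with standard deviations $2^{-1},2^{-2},\dots$. For $b\le d_0(\kappa)$, let coordinate $b$ of $X_t$ be the $\kappa_b$-fold partial sum of its innovations.

Divide the other coordinates into consecutive groups of size $d_0(\lambda)$. A group is *in state* $\rho\in[0,1]$ if its $a$th coordinate is $(1-\rho L)^{\lambda_a}$ applied to its innovations. The transfer function is diagonal. If every state is below one, the process is in $\mathcal G(\kappa,\emptyset)$. If exactly one state equals one, it is in $\mathcal G(\kappa,\lambda)$.

For fixed $T$, a standardized group has a nonsingular Gaussian law. Its density $\ell_\rho$ relative to state $0$ is continuous in $L^1$ on $\rho\in[0,1]$. Take a batch of $M$ groups, put one uniformly chosen group in state $\rho$, and leave the others in state $0$. The total variation distance between this mixture and a batch entirely in state $0$ is
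$$\tfrac12\,\mathbb E\Big|M^{-1}\sum_{a=1}^M\ell_\rho(\xi_a)-1\Big|,\tag{B.3}$$
where the $\xi_a$ are independent samples in state $0$. By the law of large numbers and compactness, (B.3) tends to zero as $M\to\infty$, uniformly in $\rho$.

**The diagonal construction.** Let $\beta$ be the left side of (5.1), and put $T_0=1$. For $k=1,2,\dots$, make three choices in turn.

1. Choose the size of batch $k$ so that (B.3) is at most $2^{-k}$ for sample size $T_{k-1}$ and every $\rho$.
2. Let $Q_k$ be the mixture in which each batch $a<k$ has one random group in state $\rho_a$, and batch $k$ has one in state $1$. The selections are independent, and all other groups are in state $0$. This is a finite mixture over $\mathcal G(\kappa,\lambda)$, so there is $T_k>T_{k-1}$ with $\mathbb E_{Q_k}\phi_{T_k}\ge\beta-2^{-k}$.
3. Choose $\rho_k<1$ so that states $\rho_k$ and $1$ are within $2^{-k}$ in total variation for sample size $T_k$.

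Let $Q$ be the mixture in which every batch $k$ has one independently selected group in state $\rho_k$. Both $Q$ and $Q_k$ are products over batches. At sample size $T_k$, their distance is at most $2^{-k}+\sum_{a>k}2^{-a}$. Therefore
$$\mathbb E_Q\phi_{T_k}\ge\beta-3\cdot2^{-k}.$$
The law $Q$ is a mixture over $\mathcal G(\kappa,\emptyset)$. By the reverse Fatou lemma, the average of $\limsup_T\mathbb E\phi_T$ over its components is at least $\beta$. This proves (5.1). ∎

### B.7 Proof of Theorem 5.2

Use the construction in B.6 with groups of one coordinate. The selected coordinate in each batch is a random walk, and all others are white noise. For fixed $T$, the law of a Gaussian random walk has a density relative to white noise, so (B.3) again tends to zero.

Let $Q_k$ have one random walk in each of the first $k$ batches, let $Q$ have one in every batch, and omit the third choice. Then $Q_k$ is a finite mixture of processes with $\operatorname{rank}\Pi=k$, and every component of $Q$ has $\operatorname{rank}\Pi=\infty$. Their distance at sample size $T_k$ is at most $2^{-k}$. The reverse Fatou lemma gives the result. ∎
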